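\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[authoryear,round]{natbib}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\vl}{\underline v_1}

\begin{document}

\title{When Is the Case for Self-Disclosure Robust?\\ Sharp Concavity Conditions on Aversion to AI-Generated Content}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A content platform can rely on an imperfect detector to label AI-generated content, or it can require creators to label it themselves. Wu, Zhang and Mehra (2026) find that mandatory disclosure is optimal on an intermediate range of AI quality and cost savings, assuming that AI aversion is uniformly distributed. We study their model with a general continuous density of full support and determine how much regularity this conclusion needs. The cost levels at which disclosure is optimal form an interval, possibly empty, whenever the reciprocal of the density is convex. The quality levels form an interval under two stronger conditions: log-concavity suffices if the platform deters all concealment, and concavity suffices if it sets the penalty optimally. On the scale of $\rho$-concavity these conditions are $\rho=-1$, $0$ and $1$, and we prove that none of the three exponents can be lowered. In particular, for every detection accuracy and trust discount, there are a truncated exponential density and a cost saving for which the platform adopts disclosure, drops it, and adopts it again as AI improves.
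\end{abstract}

\section{Introduction}

Platforms differ in how they identify content made with generative AI. Some ask creators to declare it, while others rely on automatic detection \citep{gao}. A declaration rule changes who uses AI and how much engagement their content receives. Its effect on profit therefore depends on how strongly audiences discount AI-labeled content in different domains.

\citet{wzm}, henceforth WZM, model this choice. Under their disclosure regime a creator can work without AI, use AI and say so, or use AI and risk a penalty by concealing it. Their main result (Proposition 4) places the optimal use of disclosure in an intermediate region of AI quality and cost efficiency. The proof compares closed-form profits under a uniform distribution of the audience discount. WZM state, without proof, that the form of this distribution is inessential. The issue is of practical interest, because a platform that can count on a single quality threshold need not reconsider a mandate once it has outgrown it.

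We ask three questions.

1. \textit{For which distributions is disclosure optimal on a single interval of cost savings?}

2. \textit{For which distributions is it optimal on a single interval of AI quality?}

3. \textit{Does the platform's freedom to choose the penalty change the answers?}

We keep the WZM model and replace the uniform density by any continuous density of full support. Table~\ref{tab:main} gives the answers on the scale of $\rho$-concavity, on which $\rho=1$ is concavity, $\rho=0$ is log-concavity, and lower values are weaker requirements.

\begin{table}[ht]
\centering
\caption{Smallest $\rho$ for which $\rho$-concavity guarantees an interval at all parameter values}
\label{tab:main}
\begin{tabular}{lcc}
\toprule
 & Full deterrence & Optimal penalty\\
\midrule
Interval of cost savings & $-1$ & $-1$\\
Interval of AI quality & $0$ & $1$\\
\bottomrule
\end{tabular}
\end{table}

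The paper makes two contributions. First, it extends the interval conclusion from one density to the classes in the table (Proposition~\ref{prop:main}). Closed forms are unavailable in these classes, and the penalty problem need not be concave. Second, it shows that every entry of the table is best possible (Proposition~\ref{prop:sharp}). The distribution thus does matter, and even log-concavity is insufficient once the platform may tolerate some concealment. Without any shape restriction, the optimal regime can switch arbitrarily often (Proposition~\ref{prop:free}).

Section 2 discusses related work and Section 3 states the model. Section 4 contains the results, and Section 5 concludes. Proofs are in the Appendix.

\section{Literature review}

\subsection{Platform Governance of AI-Generated Content}

The model, the sorting of creators by cutoffs, and the solution of the uniform case are due to WZM. We know of no earlier treatment of their regime comparison for other distributions. \citet{gao} document the disclosure and labeling rules of social media platforms. \citet{chai} studies compensation as an instrument for a platform that has no detector, and \citet{jhk} study how strategic users respond to one. Self-reporting under probabilistic detection goes back to the law enforcement literature, notably \citet{ks}, where it saves enforcement costs and reduces risk. Here it serves to discourage AI adoption that benefits the creator but harms the platform.

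\subsection{Shape Restrictions on Type Distributions}

\citet{cn} use $\rho$-concavity to establish the existence of price equilibria, and \citet{bb} survey applications of log-concavity. The closest precedent for our kind of statement is \citet{ewerhart}, who obtains a tight generalized concavity condition for a density to be regular in the sense of auction theory. Our proofs use the theorem of \citet{prekopa} on marginals, the envelope theorem of \citet{danskin}, and an exchange argument familiar from monotone comparative statics \citep{topkis}. The two theorems are stated where they are used.

\section{Model Setup}

\subsection{Creators and Technologies}

A unit mass of creators each produce one item. The platform keeps a share $r\in(0,1)$ of revenue, which equals engagement. Human content costs $c>0$ and has quality $1$. AI content costs $\delta c$, with $\delta\in(0,1)$, and has quality $v>0$. A label multiplies its engagement by a creator-specific factor $f\in[0,1]$.

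We call $x=1-f$ the \emph{AI aversion} of the creator's audience. It has distribution function $G$ and density $g$. Throughout, $g$ is continuous on $[0,1]$, positive on $(0,1)$, and zero outside $[0,1]$. WZM take $g\equiv1$.

\subsection{Disclosure Policies and Payoffs}

Undeclared AI content is detected and labeled with probability $\beta\in(\frac12,1)$. Under non-disclosure ($N$), a creator chooses between
\[
u_{NAI}=1-r-c,\qquad u_{AI}=(1-r)[\beta fv+(1-\beta)v]-\delta c .
\]
Under mandatory disclosure ($D$), detected concealment multiplies engagement by a further factor $k\in(0,1)$ and triggers a penalty $p\ge0$. The creator chooses among $u_{NAI}$ and the payoffs from concealing and from disclosing:
\[
u_{AINAI}=(1-r)[\beta(fkv-p)+(1-\beta)v]-\delta c,\qquad u_{AIAI}=(1-r)fv-\delta c .
\]
As in WZM, the platform earns $r$ times total engagement and does not collect the penalty. Its profit is $\Pi_N$ under $N$ and $\Pi_D^*$ under $D$ with the best penalty. We also consider \emph{full deterrence}, a penalty so high that nobody conceals, and denote its profit by $\Pi_F\le\Pi_D^*$.

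\subsection{Timeline}

The platform first announces the regime and the penalty. Creators then choose their strategies, and finally labels and engagement are realized. We say that \emph{disclosure is optimal} if $\Pi_D^*>\Pi_N$, so ties go to non-disclosure.

\subsection{Shape of the Aversion Density}

The density is \emph{$\rho$-concave} if, on $(0,1)$, $g^\rho$ is concave ($\rho>0$), $\log g$ is concave ($\rho=0$), or $g^\rho$ is convex ($\rho<0$). This property implies $\rho'$-concavity for all $\rho'<\rho$, and it is the same whether stated for $x$ or for $f$. Our result on quality needs somewhat less than concavity:
\[
\text{(C)}\qquad g\text{ is log-concave, and concave between $0$ and its smallest mode.}
\]
Condition (C) holds for all concave densities and all nonincreasing log-concave densities. It also holds for $g\propto x^i(1-x)^j$ with $0\le i\le1$ and $j\ge0$, since then $g''/g\le i(i-1)/x^2\le0$ below the mode.

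Table~\ref{tab:notation} collects the derived quantities used below.

\begin{table}[ht]
\centering
\caption{Derived Notation}
\label{tab:notation}
\begin{tabular}{ll}
\toprule
Notation & Meaning\\
\midrule
$s=c(1-\delta)/(1-r)$ & Cost saving in units of engagement\\
$a=1-(1-s)/v$ & Largest fractional engagement loss at which a creator prefers AI\\
$b=1-1/v$ & The same quantity for the platform\\
$\sigma=a-b=s/v$ & Conflict of interest between them\\
$\kappa=\beta k,\ \eta=\beta-\kappa$ & Concealment loses a fraction $\eta+\kappa x$ of engagement on average\\
$w=\beta p/v$ & Normalized expected penalty\\
$\vl=1-s,\ \hat v=\frac{1-s}{1-\beta}$ & Qualities at which $a=0$ and $a=\beta$\\
\bottomrule
\end{tabular}
\end{table}

\section{Equilibrium Analysis}

We measure payoffs relative to human creation, dividing the creator's by $(1-r)v$ and the platform's by $rv$. The three ways of using AI then yield
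\begin{equation}\label{eq:pay}
\begin{array}{lcc}
 & \text{creator} & \text{platform}\\
\text{AI under }N & a-\beta x & b-\beta x\\
\text{disclosed AI} & a-x & b-x\\
\text{concealed AI} & a-\eta-\kappa x-w & b-\eta-\kappa x.
\end{array}
\end{equation}
Indifferent creators have measure zero. Write $I(t,u)=\int_{x\le t}(u-x)\,dG(x)$.

\subsection{Benchmark: Non-Disclosure Regime}

Let $A=a/\beta$ and $A_0=b/\beta$. Creators with $x<A$ use AI, whereas the platform would like only those with $x<A_0$ to do so. Normalized profit is $\pi_N=\beta I(A,A_0)$.

\subsection{Mandatory Disclosure Regime}

Put $y=(\eta+w)/(1-\kappa)$ and $z=(a-\eta-w)/\kappa$. If $y<a$, then by \eqref{eq:pay} creators below $y$ disclose, those in $(y,z)$ conceal, and those above $z$ avoid AI. If $y\ge a$, nobody conceals and the outcome is described by the pair $y=z=a$. Let
\[
y_0=\frac{\eta}{1-\kappa}\in(0,\beta),\qquad z_0=\frac{b-\eta}{\kappa}.
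\]
Choosing a penalty amounts to choosing a pair $(y,z)$ with
\begin{equation}\label{eq:feas}
(1-\kappa)y+\kappa z=a,\qquad \min\{y_0,a\}\le y\le a .
\end{equation}
Normalized profit is
\begin{equation}\label{eq:piD}
\pi_D=(1-\kappa)I(y,y_0)+\kappa I(z,z_0).
\end{equation}
The advantage of disclosure is the continuous function
\[
\Delta(a,b)=\max_{(y,z)}\pi_D-\pi_N=\frac{\Pi_D^*-\Pi_N}{rv}.
\]
We write $\Delta_F$ for the advantage at $y=z=a$. When $a\le y_0$ this is the only feasible pair, so $\Delta=\Delta_F$.

\begin{proposition}[Optimal enforcement]\label{prop:pen}
Let $0<a<\beta$. Every optimal pair satisfies $0<y\le a\le z<A<1$. It is either full deterrence, $y=z=a$, or \emph{partial screening}, in which
\begin{equation}\label{eq:foc}
y_0<y<a<z\quad\text{and}\quad (y-y_0)g(y)=(z-z_0)g(z).
\end{equation}
For an optimal pair define
\[
\mu=\sigma\Big/\Big(\frac{1-\kappa}{g(y)}+\frac{\kappa}{g(z)}\Big),\qquad S=G(A)-G(z).
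\]
Under partial screening, $\mu$ is the common value in \eqref{eq:foc}. Along a smooth path of $(a,b)$ with velocity $(\dot a,\dot b)$, the right and left derivatives of $\Delta$ are respectively the maximum and the minimum, over optimal pairs, of
\begin{equation}\label{eq:env}
\big(\sigma g(A)/\beta-\mu\big)\dot a-S\,\dot b .
\end{equation}
\end{proposition}

A higher penalty moves creators at $z$ out of AI and moves creators at $y$ from concealment to disclosure. Equation \eqref{eq:foc} balances these two effects. The quantity $S$ is the mass of creators whom the mandate keeps from using AI.

\subsection{Platform's Optimal Regime Choice}

We begin with what can be said without shape restrictions.

\begin{proposition}[Arbitrary densities]\label{prop:free}
The following statements hold for $\Delta$ and also for $\Delta_F$.
\begin{enumerate}
\item[(i)] The advantage is zero if $v\le\vl$. It is negative if $v\ge1/(1-\beta)$ or $s\ge1$.
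\item[(ii)] Let $s<1$ and $\hat v\le v'<v$. If the advantage is nonnegative at $v$, it is positive at $v'$.
\item[(iii)] For any $\beta$, $k$, $s<1$ and integer $n$, there is a density for which the set of $v$ with a positive advantage has at least $n$ connected components.
\end{enumerate}
\end{proposition}

Reversals in quality can therefore arise only while some creators would still work without AI under non-disclosure. Our main result gives conditions that exclude them and treats the cost direction as well.

\begin{proposition}[Disclosure is optimal on an interval]\label{prop:main}
Fix any $\beta\in(\frac12,1)$, $k\in(0,1)$, $r\in(0,1)$ and $c>0$.
\begin{enumerate}
\item[(i)] Suppose $1/g$ is convex. For every $v$, both $\Pi_D^*-\Pi_N$ and $\Pi_F-\Pi_N$ are quasi-concave in $\delta$. In particular, the values of $\delta$ at which disclosure is optimal form an interval, possibly empty.
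\item[(ii)] Suppose $g$ is log-concave and $s<1$. Then $\{v:\Pi_F>\Pi_N\}=(\vl,v_F)$ for some $v_F\in\big(\vl,\frac1{1-\beta}\big)$.
\item[(iii)] Suppose $g$ satisfies \textup{(C)}, as every concave density does, and $s<1$. Then disclosure is optimal if and only if $\vl<v<v^*$, for some $v^*\in\big[v_F,\frac1{1-\beta}\big)$.
\end{enumerate}
\end{proposition}

The mandate benefits the platform by removing marginal adopters, who use AI for a cost saving that the platform does not share. It harms the platform by lowering engagement for the adopters who remain. Under full deterrence, log-concavity ensures that the first group shrinks relative to the total loss imposed on creators as $v$ rises. A mild penalty offers another way to remove marginal adopters, and it works best where their density is high. A density that rises convexly can therefore make the mandate profitable for a second time. Condition (C) prevents this.

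\begin{corollary}\label{cor}
Under \textup{(C)}, the threshold $v^*$ is quasi-concave in $\delta$ on the range where $s<1$. If $g(x)=\alpha x^{\alpha-1}$ with $1\le\alpha\le2$, and $1+\alpha s<\min\{\hat v,\frac{1-\beta k}{1-\beta}\}$, then $v^*=1+\alpha s$.
\end{corollary}

The disclosure region thus lies between the adoption boundary and a single-peaked curve. For $\alpha=1$ the formula is the boundary $v_0$ in the proof of WZM's Proposition 4.

\subsection{Limits of the Interval Property}

\begin{proposition}[The three exponents are sharp]\label{prop:sharp}
Fix $r$ and $c$.
\begin{enumerate}
\item[(i)] For every $\rho<-1$ and all $\beta,k$, there is a $\rho$-concave density such that, at $v=1$, neither $\{\delta:\Pi_D^*>\Pi_N\}$ nor $\{\delta:\Pi_F>\Pi_N\}$ is an interval.
\item[(ii)] For every $\rho<0$ and all $\beta,k$, there are a $\rho$-concave density and a $\delta$ such that neither $\{v:\Pi_D^*>\Pi_N\}$ nor $\{v:\Pi_F>\Pi_N\}$ is an interval.
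\item[(iii)] For every $\rho\in(0,1)$, there are a $\rho$-concave density and values of $\beta,k,\delta$ such that $\{v:\Pi_D^*>\Pi_N\}$ is not an interval.
\item[(iv)] For all $\beta,k$, there are a truncated exponential density and a $\delta$ such that $\{v:\Pi_D^*>\Pi_N\}$ is not an interval.
\end{enumerate}
\end{proposition}

The densities in (iii) and (iv) are log-concave. By Proposition~\ref{prop:main}(ii), a platform committed to full deterrence would face a single threshold in these examples. The return of disclosure is thus caused by partial screening.

Sharpness is meant within the scale of $\rho$-concavity: an individual density can violate our conditions and still produce intervals. All four constructions use small cost savings, and the one in (iii) takes $\beta$ and $k$ close to one.

\section{Conclusion}

The finding that disclosure suits an intermediate stage of AI development has two parts, and they differ in robustness. The interval of cost savings survives for every density with a convex reciprocal. The interval of quality survives for log-concave densities under full deterrence, and for concave densities under the optimal penalty. None of these exponents can be lowered. A platform that calibrates its penalty may therefore be right to reinstate a mandate that it abandoned when AI was weaker, even if audience aversion has a log-concave distribution.

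\section*{Appendix: Proofs}

Write $u_+=\max\{u,0\}$ and $h_u(x)=(x-u)g(x)$. The definitions give
\begin{equation}\label{eq:id}
(1-\kappa)(y-y_0)+\kappa(z-z_0)=\sigma,\qquad z_0-y_0=\frac{b-y_0}{\kappa},\qquad A_0-z_0=\frac{(1-k)(\beta-b)}{\kappa}.
\end{equation}
For full deterrence, let $S_F(a)=G(a/\beta)-G(a)$ and $L(a)=\int_0^aS_F(t)\,dt$. Then $L(a)=\int[(a-\beta x)_+-(a-x)_+]\,dG$, so \eqref{eq:pay} yields
\begin{equation}\label{eq:F}
\Delta_F=\sigma S_F(a)-L(a).
\end{equation}

\subsection*{Proof of Proposition \ref{prop:pen}}

The bounds are immediate for the pair $(a,a)$. Any other feasible pair has $y\ge y_0$, so $\kappa z\le a-\eta<\kappa$ and $z<1$. Moreover $\beta(A-z)=w+\eta(1-z)>0$, where $w=(1-\kappa)(y-y_0)$.

For $a>y_0$, the derivative of \eqref{eq:piD} in $y$ along \eqref{eq:feas} is
\begin{equation}\label{eq:dy}
(1-\kappa)\,[h_{z_0}(z)-h_{y_0}(y)].
\end{equation}
At $y=y_0$ we have $z-z_0=\sigma/\kappa$, so \eqref{eq:dy} is positive. Hence an optimum is either $y=a$ or satisfies \eqref{eq:foc}. In the second case, the first identity in \eqref{eq:id} shows that the common value is $\mu$.

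Danskin's theorem says the following. If $\Phi(\theta,t)$ and $\partial_\theta\Phi$ are continuous and $t$ ranges over a compact set, then the right and left derivatives of $\max_t\Phi$ are the maximum and minimum of $\partial_\theta\Phi$ over the maximizers. For $a>y_0$ we apply it with $y=a-t(a-y_0)$, $t\in[0,1]$. At either kind of optimum, $\partial_a\pi_D=-\mu$ and $\partial_b\pi_D=G(z)$. Also $\partial_a\pi_N=-\sigma g(A)/\beta$ and $\partial_b\pi_N=G(A)$. This gives \eqref{eq:env}.

For $a<y_0$, we have $\Delta=\Delta_F$, whose derivative is \eqref{eq:env} at $(a,a)$. The same is true near a point with $a=y_0$. Indeed, at such a point $b<y_0$, so $z_0<y_0$. At nearby parameters all feasible $y$ and $z$ are close to $y_0$, so \eqref{eq:dy} is positive and full deterrence is the unique optimum. $\blacksquare$

\subsection*{Proof of Proposition \ref{prop:free}}

We first show that, for fixed $b$,
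\begin{equation}\label{eq:mono}
\Delta\text{ and }\Delta_F\text{ are nonincreasing in }a\text{ on }\{a\ge\beta,\ a>b\}.
\end{equation}
On this range $\pi_N=\int(b-\beta x)\,dG$ does not depend on $a$. Under $D$, a creator's payoff from option $j$ is the platform's payoff $P_j$ plus a bias $B_j$. The bias is $0$ for human creation, $\sigma$ for disclosure and $\sigma-w$ for concealment. Lower $a$ so that $\sigma$ becomes $\theta\sigma$, with $0<\theta<1$, and replace $w$ by $\theta w$. If the creator's choice changes from $j$ to $j'$, then
\[
P_{j'}+\theta B_{j'}\ge P_j+\theta B_j,\qquad \theta(P_j+B_j)\ge\theta(P_{j'}+B_{j'}).
\]
Adding gives $P_{j'}\ge P_j$, so profit does not fall. For $\Delta_F$, delete the option to conceal. This proves \eqref{eq:mono}.

Next, for $x\in(0,1)$ both $x$ and $\eta+\kappa x$ exceed $\beta x$. Thus every creator who uses AI in both regimes yields the platform strictly less under $D$.

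(i) If $v\le\vl$, then $a\le0$ and nobody uses AI. If $s\ge1$, then $a\ge1$ and everybody uses AI in both regimes. If $v\ge1/(1-\beta)$, then $a>b\ge\beta$. Everybody then uses AI under $N$, and $b-\beta x$ exceeds the platform's payoff from each option under $D$.

(ii) Let $(a,b)$ and $(a',b')$ correspond to $v$ and $v'$, so that $\beta\le a'<a$ and $b'<b$. Take an optimal policy at $(a,b)$. Since $\Delta(a,b)\ge0$, the preceding observation shows that a mass $S>0$ of creators avoid AI under it. Creators' choices depend only on $(a,w)$. Using the same $w$ at $(a,b')$ therefore gives $\Delta(a,b')\ge\Delta(a,b)+(b-b')S>0$. By \eqref{eq:mono}, $\Delta(a',b')>0$. The argument for $\Delta_F$ is the same.

(iii) For $0<a<\min\{s,y_0\}$ we have $b<0$ and $\Delta=\Delta_F=\int\phi_a\,dG$. Here $\phi_a$ equals $-(1-\beta)x$ on $[0,a)$, equals $\beta x-b$ on $[a,a/\beta)$, and vanishes elsewhere. Choose $0<x_1<\dots<x_n<\min\{s,y_0\}$ with $x_j<\beta x_{j+1}$. Place masses $m_j>0$ at these points, summing to one, with $\beta x_jm_j>\sum_{i<j}x_im_i$.

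The integral is then positive for $a\in(\beta x_j,x_j)$ and negative for $a\in(x_j,\beta x_{j+1})$. Select one $a$ from each of these intervals. The corresponding functions $\phi_a$ are bounded and are continuous at the atoms. The signs therefore persist for a positive continuous density that is weakly close to this distribution. Finally, $a$ is increasing in $v$. $\blacksquare$

\subsection*{Proof of Proposition \ref{prop:main}(i)}

Fix $v$, and hence $b$. Since $a$ is a decreasing affine function of $\delta$, it suffices to prove quasi-concavity in $a>b$. If $b\ge\beta$, this follows from \eqref{eq:mono}, so let $b<\beta$. Put $\psi=1/g$.

Convexity of $\psi$ has the following consequence for $u_+<x_1<x_2<x_3<1$:
\begin{equation}\label{eq:U}
h_u(x_3)>h_u(x_2)\quad\Longrightarrow\quad h_u(x_2)>h_u(x_1).
\end{equation}
Indeed, the function $x-u-h_u(x_2)\psi(x)$ is concave, zero at $x_2$ and positive at $x_3$, so it is negative at $x_1$. Applying \eqref{eq:U} twice shows that its hypothesis makes $h_u$ strictly increasing on $(u_+,x_2]$.

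For an optimal pair at $a\in(b_+,\beta)$, the slope $\sigma g(A)/\beta-\mu$ in \eqref{eq:env} has the sign of
\[
\Psi=(1-\kappa)\psi(y)+\kappa\psi(z)-\beta\psi(A).
\]
Take $b_+<a<a'<\beta$ and any optimal pairs $(y,z)$ and $(y',z')$, with primes marking quantities at $a'$. We claim that $\Psi'>0$ implies $\Psi>0$. Assume $\Psi'>0$. The main task is to show
\begin{equation}\label{eq:order}
y\le y'\quad\text{and}\quad z\le z'.
\end{equation}

\textsc{Case 1: $y'=z'=a'$.} It suffices to show that $(y,z)=(a,a)$. Suppose instead that $(y,z)$ is partial screening. Then $a'>y_0$, and optimality at $a'$ together with \eqref{eq:dy} gives $z_0\le y_0$. Equation \eqref{eq:foc} reads
\[
(1-y_0/y)\,h_0(y)=(1-z_0/z)\,h_0(z),
\]
and $1-z_0/z>1-y_0/y>0$. Hence $h_0(z)<h_0(y)$. As $y<z<A'$, \eqref{eq:U} gives $h_0(A')\le h_0(z)<h_0(y)$. On the other hand, $\Psi'>0$ says that $h_0(A')>h_0(a')$. As $y<a'<A'$, \eqref{eq:U} then gives $h_0(A')>h_0(y)$, a contradiction.

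\textsc{Case 2: $(y',z')$ is partial screening.} Since $\Psi'>0$ and $z_0<A_0$,
\[
h_{z_0}(z')=\mu'<\sigma'g(A')/\beta=h_{A_0}(A')<h_{z_0}(A').
\]
So $h_{z_0}$ is strictly increasing on $((z_0)_+,z']$. If $z_0\le y_0$, we would get $h_{y_0}(y')\le h_{z_0}(y')<h_{z_0}(z')$, contrary to \eqref{eq:foc}. Thus $y_0<z_0$, and
\begin{equation}\label{eq:yz}
h_{y_0}(z')>h_{z_0}(z')=h_{y_0}(y').
\end{equation}
It follows that $h_{y_0}$ is strictly increasing on $(y_0,y']$, so $I(\cdot,y_0)$ is strictly concave on $[y_0,y']$. By \eqref{eq:id}, $y_0<z_0$ also gives $a>b>y_0$, and it makes \eqref{eq:dy} negative at $(a,a)$. Hence $(y,z)$ is partial screening too.

Suppose $z>z'$, and put $\epsilon=\kappa(z-z')/(1-\kappa)$. By \eqref{eq:feas}, $0<\epsilon<y'-y$. The pairs $(y+\epsilon,z')$ and $(y'-\epsilon,z)$ are feasible at $a$ and $a'$, respectively. Strict concavity gives
\[
I(y+\epsilon,y_0)+I(y'-\epsilon,y_0)>I(y,y_0)+I(y',y_0).
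\]
The two new pairs therefore have a larger sum of profits than the two optimal pairs, which is impossible. So $z\le z'$, and
\[
h_{y_0}(y)=h_{z_0}(z)\le h_{z_0}(z')=h_{y_0}(y').
\]
If $y>y'$, then \eqref{eq:U} applied to $y'<y<z'$ gives $h_{y_0}(z')\le h_{y_0}(y)\le h_{y_0}(y')$, contrary to \eqref{eq:yz}. This proves \eqref{eq:order}.

Now let $m$ be the secant slope of $\psi$ on $[A,A']$. We have $y,z<A$ and $y',z'<A'$. Convexity and \eqref{eq:order} therefore give
\begin{equation}\label{eq:secant}
\Psi'-\Psi\le m\,[(1-\kappa)(y'-y)+\kappa(z'-z)-\beta(A'-A)]=0,
\end{equation}
which proves the claim.

Let $a^\circ$ be the supremum of those $a\in(b_+,\beta)$ at which some optimal pair has $\Psi>0$, or $b_+$ if there are none. The right derivative of the continuous function $\Delta$ is positive on $(b_+,a^\circ)$ and nonpositive on $(a^\circ,\beta)$. Together with \eqref{eq:mono}, this shows that $\Delta$ vanishes for $a\le0$, increases strictly on $(b_+,a^\circ)$, and is nonincreasing thereafter. It is therefore quasi-concave. For $\Delta_F$, apply \eqref{eq:secant} directly to the pairs $(a,a)$ and $(a',a')$. $\blacksquare$

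\subsection*{Proof of Proposition \ref{prop:main}(ii) and (iii)}

Fix $s<1$ and regard all quantities as functions of $v$. The interval $\vl<v<\hat v$ corresponds to $0<a<\beta$.

\begin{lemma}\label{lem:F}
If $g$ is log-concave, then $\Delta_F>0$ just above $\vl$, and $d\Delta_F/dv<0$ at every zero of $\Delta_F$ in $(\vl,\hat v)$.
\end{lemma}

\begin{proof}
Pr\'ekopa's theorem states that if $H\ge0$ is log-concave on $\mathbb R^2$, then $\int H(a,x)\,dx$ is log-concave in $a$. Taking $H=g(x)\mathbf 1\{\beta x<a<x\}$ shows that $S_F$ is log-concave. It vanishes for $a\le0$ and is positive on $(0,1)$. Hence it is nondecreasing near $0$, where $L\le aS_F$. By \eqref{eq:F}, $\Delta_F\ge-bS_F>0$ just above $\vl$, because $\vl<1$.

By log-concavity, $S_F(a-u)/S_F(a)$ is nondecreasing in $a\in(0,\beta)$ for each $u>0$. Its integral over $u>0$ is $L(a)/S_F(a)$, which is thus nondecreasing as well. Now $\Delta_F=S_F\cdot(\sigma-L/S_F)$. Both factors are continuously differentiable on $(\vl,\hat v)$. The first is positive, and the second has a negative derivative because $\sigma=s/v$ and $a$ increases with $v$.
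\end{proof}

Since $v\,da/dv=1-a$ and $v\,db/dv=1-a+\sigma$, expression \eqref{eq:env} in the direction of $v$ is a positive multiple of
\[
\Theta=\sigma g(A)-\beta\mu-\beta S-\frac{\beta}{1-a}\,\sigma S .
\]

\begin{lemma}\label{lem:key}
Assume \textup{(C)} and $0<a<\beta$. If $\Delta\le0$, then $\Theta<0$ at every optimal partial screening pair.
\end{lemma}

\begin{proof}
Put $w=(1-\kappa)(y-y_0)$, $\tau=\eta(1-z)$ and $\omega=A-z$. All three are positive. From \eqref{eq:feas}, \eqref{eq:foc} and \eqref{eq:id},
\begin{equation}\label{eq:basic}
\beta\omega=w+\tau,\qquad (\sigma-w)g(z)=\kappa\mu>0,\qquad \beta\mu=(\sigma-w)g(z)+\eta\mu .
\end{equation}
Since $a\le z$ and $\beta>\frac12$, we also have
\begin{equation}\label{eq:small}
w+\tau=a-\beta z\le(1-\beta)z<\beta z .
\end{equation}

Suppose first that $g(A)\le g(z)$. Log-concavity gives $g\ge g(A)$ on $[z,A]$, so $\beta S\ge wg(A)$. Also $\beta\mu\ge(\sigma-w)g(A)$. Hence $\Theta<0$.

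From now on let $g(A)>g(z)$.

\textsc{Step 1: Comparison with a chord.} By (C), the function $\min\{g,g(A)\}$ is concave and nondecreasing on $[0,A]$, and it equals $g$ on $[0,z]$. Let $\ell(x)=g(z)[1+\lambda(x-z)]$, with $\lambda>0$, be the line that meets $g$ at $z$ and $A$. Then $g\le\ell$ on $[0,z]$ and $g\ge\ell$ on $[z,A]$. The first inequality gives $\ell(0)\ge0$ and $G(z)\le\int_{z-1/\lambda}^z\ell\,dx$. In other words,
\begin{equation}\label{eq:lam}
\lambda z\le1,\qquad 2\lambda G(z)\le g(z).
\end{equation}
Define
\[
Q=\int_z^A(g-\ell)\,dx\ge0,\qquad \Gamma=g(z)\,\omega\,(\sigma-\beta\omega/2).
\]
Substituting $g(A)=g(z)(1+\lambda\omega)$, $S=g(z)\omega(1+\lambda\omega/2)+Q$ and \eqref{eq:basic} yields
\[
\sigma g(A)-\beta\mu-\beta S=\lambda\Gamma-\tau g(z)-\eta\mu-\beta Q .
\]
If $\Gamma\le0$, we are done. So let $\Gamma>0$. We have $\sigma S>\Gamma$ and
\[
\frac{\beta}{1-a}=\frac1{1/\beta-A}>\frac1{2-z}\ge\frac{\lambda z}{2-z}.
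\]
Put $\lambda_1=\lambda-\frac{\lambda z}{2-z}=\lambda\frac{1-z}{1-z/2}\in(0,\lambda)$. It now suffices to prove
\begin{equation}\label{eq:goal}
\lambda_1\Gamma\le\tau g(z)+\eta\mu+\beta Q .
\end{equation}

\textsc{Step 2: Using $\Delta\le0$.} Let $K=\eta\int_0^z(1-x)\,dG$. By \eqref{eq:piD},
\[
\Delta=\int_z^A(\beta x-b)\,dG-K-(1-\kappa)\int_0^y(x-y_0)\,dG .
\]
Since $g$ is nondecreasing on $[0,z]$, the last subtracted term is at most $(1-\kappa)g(y)(y-y_0)^2/2=w\mu/2$.

On $[z,A]$, the function $\beta x-b=\sigma-\beta(A-x)$ is increasing and has mean $\sigma-\beta\omega/2>0$. It is at least $\sigma-w-\tau\ge-\tau$. Chebyshev's integral inequality therefore gives $\int_z^A(\beta x-b)\ell\,dx\ge\Gamma$, while $\int_z^A(\beta x-b)(g-\ell)\,dx\ge-\tau Q$. Hence $\Delta\le0$ implies
\begin{equation}\label{eq:Gam}
\Gamma\le K+w\mu/2+\tau Q .
\end{equation}
Chebyshev's inequality also gives $K\le\eta(1-z/2)G(z)$. Combining this with \eqref{eq:lam} and \eqref{eq:small}, we obtain
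\begin{equation}\label{eq:three}
2\lambda_1K\le\tau g(z),\qquad \lambda(w+\tau)\le\beta,\qquad \lambda\mu=\lambda(y-y_0)g(y)\le g(z).
\end{equation}

\textsc{Step 3: Small and large penalties.} If $w\le\tau$, then \eqref{eq:Gam} and \eqref{eq:three} give
\[
\lambda_1\Gamma\le\tfrac12\tau g(z)+\tfrac12wg(z)+\beta Q\le\tau g(z)+\beta Q .
\]
If $w>\tau$, then $\beta\omega/2<w<\beta\omega$, so
\[
\Gamma\ge g(z)\omega(\sigma-w)=\omega\kappa\mu\ge kw\mu .
\]
Subtracting this from twice \eqref{eq:Gam} yields $\Gamma\le2K+(1-k)w\mu+2\tau Q$. By \eqref{eq:three}, $\lambda w\le\beta$ and $2\lambda\tau\le\beta$. Therefore
\[
\lambda_1\Gamma\le\tau g(z)+\beta(1-k)\mu+\beta Q .
\]
As $\beta(1-k)=\eta$, inequality \eqref{eq:goal} holds in both cases.
\end{proof}

We now prove (iii). By Lemma~\ref{lem:F}, $\Delta\ge\Delta_F>0$ just above $\vl$. By Proposition~\ref{prop:free}(i), $\Delta$ has a first zero $v^*\in(\vl,1/(1-\beta))$.

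Consider any zero of $\Delta$ in $(\vl,\hat v)$ and any optimal pair there. If the pair is full deterrence, then $\Delta_F=0$ and \eqref{eq:env} equals $d\Delta_F/dv$, which is negative by Lemma~\ref{lem:F}. If it is partial screening, \eqref{eq:env} is negative by Lemma~\ref{lem:key}. By Proposition~\ref{prop:pen}, both one-sided derivatives of $\Delta$ are negative. So $\Delta$ crosses from positive to negative at each of its zeros in $(\vl,\hat v)$, and it has at most one such zero.

If $v^*<\hat v$, it follows that $\Delta\le0$ on $[v^*,\hat v]$. In all cases, then, $\Delta\le0$ at $\max\{v^*,\hat v\}$. Proposition~\ref{prop:free}(ii) gives $\Delta<0$ beyond that point. Thus $\Delta>0$ exactly on $(\vl,v^*)$.

The same argument applied to $\Delta_F$ uses only Lemma~\ref{lem:F} and proves (ii). Finally, $\Delta_F\le\Delta$ gives $v_F\le v^*$. $\blacksquare$

\subsection*{Proof of Corollary \ref{cor}}

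Fix $v$. Among $s\in(0,1)$, the set where $v^*>v$ is the union of $\{s\le1-v\}$ and $\{s:\Delta>0\}$. The second set is an interval by Proposition~\ref{prop:main}(i). If $v<1$, the proof of that result shows that this interval is either empty or starts at $a=0$, that is, at $s=1-v$. So the union is an interval.

For the power density, take $\vl<v<\min\{\hat v,\frac{1-\kappa}{1-\beta}\}$. Then $b<y_0$, so $z_0<y_0$. As $g$ is nondecreasing, \eqref{eq:dy} is positive and $\Delta=\Delta_F$. Here $L/S_F=a/(\alpha+1)$. Hence $\Delta>0$ exactly when $(\alpha+1)s>v-1+s$, or $v<1+\alpha s$. $\blacksquare$

\subsection*{Proof of Proposition \ref{prop:sharp}}

Each construction takes $s$ arbitrarily small, so it corresponds to some $\delta\in(0,1)$ for the given $r$ and $c$. When $s$ is fixed, $a$ increases with $v$ and $\sigma=s(1-a)/(1-s)$.

\textsc{Part} (i). Let $\theta=-1/\rho\in(0,1)$ and $\gamma(\xi)=[1+n(\xi-1)_+]^{-\theta}$ for $\xi\ge0$. Then $\gamma^\rho$ is convex. Put $M(t)=\int_0^t\xi\gamma(\xi)\,d\xi$ and $E(\alpha)=\beta M(\alpha/\beta)-M(\alpha)$.

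We have $E(\beta)=\beta(1-\beta)/2>0$. As $n\to\infty$, $E(1)\to-(1-\beta)/2$, so fix $n$ with $E(1)<0$. Since $M(t)$ is asymptotic to a constant times $t^{2-\theta}$, we have $\beta M(\alpha/\beta)/M(\alpha)\to\beta^{\theta-1}>1$. So $E(\bar\alpha)>0$ for some $\bar\alpha>1$.

Take $g(x)\propto\gamma(x/\varepsilon)$ with $\varepsilon\bar\alpha<y_0$, and let $v=1$, so that $b=0$ and $a=s$. For $a=\varepsilon\alpha\le\varepsilon\bar\alpha$,
\[
\Delta=\Delta_F=\beta\int_0^Ax\,dG-\int_0^ax\,dG,
\]
which is a positive multiple of $E(\alpha)$. The signs at $\alpha=\beta,1,\bar\alpha$ are $+,-,+$.

\textsc{Part} (ii). Since the classes are nested, we may assume $\theta=-1/\rho\ge1$. For $0<\alpha<\beta$, define
\[
\tilde S(\alpha)=\int_\alpha^{\alpha/\beta}(1-\xi)^{-\theta}d\xi,\qquad R(\alpha)=\frac1{\tilde S(\alpha)}\int_0^\alpha\tilde S(t)\,dt>0 .
\]
The function $\tilde S$ is increasing and tends to infinity as $\alpha\uparrow\beta$. Hence $R(\alpha)\le\alpha$. Also, for any $\alpha_0<\alpha$,
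\[
R(\alpha)\le\frac1{\tilde S(\alpha)}\int_0^{\alpha_0}\tilde S(t)\,dt+\beta-\alpha_0 .
\]
So $R$ tends to zero at both ends of $(0,\beta)$. Choose $\alpha_1<\alpha_2<\alpha_3$ and $u>0$ with $\max\{R(\alpha_1),R(\alpha_3)\}<u<R(\alpha_2)$.

Take $s=\varepsilon u$ and the $\rho$-concave density
\[
g(x)\propto\max\{1-x/\varepsilon,\ 1-\alpha_3/\beta\}^{-\theta}.
\]
For small $\varepsilon$ and $a=\varepsilon\alpha_j$, we have $a<y_0$ and $L/S_F=\varepsilon R(\alpha_j)$, while $\sigma/\varepsilon\to u$. By \eqref{eq:F}, the signs of $\Delta=\Delta_F$ at the three points are $+,-,+$.

\textsc{Part} (iii). We first compute a limit. Fix $\beta$, a density $g$ that is positive on $[0,1]$, a cutoff $A\in(0,1)$ and a number $t>0$. Set $a=\beta A$ and $s=\sqrt{t\eta}$, and let $k\uparrow1$. Then $\eta\to0$, $y_0\to0$, both $z_0$ and $A_0$ tend to $A$, and $\sigma^2/\eta\to t(1-\beta A)^2$.

Let $C(q,u)=\int_u^q(x-u)g(x)\,dx\ge0$, so that $I(q,u)=I(u,u)-C(q,u)$. Then
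\begin{align*}
\Delta={}&\big[(1-\kappa)I(y_0,y_0)+\kappa I(z_0,z_0)-\beta I(A_0,A_0)\big]+\beta C(A,A_0)\\
&-\min_{(y,z)}\big[(1-\kappa)C(y,y_0)+\kappa C(z,z_0)\big].
\end{align*}
Put $J(A)=\int_0^A(1-x)\,dG$. By dominated convergence, the first bracket is
\[
O(\eta^2)+\int\big[(b-\beta x-\eta(1-x))_+-(b-\beta x)_+\big]dG=-\eta J(A)+o(\eta).
\]
Since $A-A_0=\sigma/\beta$, the second term is $\sigma^2g(A)/(2\beta)+o(\eta)$.

The choice $y=y_0$ shows that the minimum is $O(\sigma^2)$. As $g$ is bounded away from zero, $Y=y-y_0$ and $Z=z-z_0$ are $O(\sigma)$ at a minimizer. Up to $o(\eta)$, we thus minimize $\frac12[(1-\kappa)g(0)Y^2+\kappa g(A)Z^2]$ subject to $(1-\kappa)Y+\kappa Z=\sigma$. The solution has $0<Y=O(\sigma)$, so it is feasible, and the value is
\[
\frac{\sigma^2}2\Big/\Big(\frac{1-\beta}{g(0)}+\frac\beta{g(A)}\Big)+o(\eta).
\]
Collecting terms gives $\Delta/\eta\to J(A)\,[t/T_\beta(A)-1]$, where
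\[
T_\beta(A)=\frac{2\beta J(A)\,[\beta g(0)+(1-\beta)g(A)]}{(1-\beta)(1-\beta A)^2g(A)^2}.
\]
As $\beta\uparrow1$, we have $(1-\beta)T_\beta(A)\to2g(0)W(A)$, with $W(A)=J(A)/[(1-A)g(A)]^2$.

Now let $\theta=1/\rho>1$. For $g\propto x^\theta$, $W(A)$ is of order $A^{1-\theta}$ as $A\to0$. So $W(A_1)>W(A_2)$ for some $0<A_1<A_2<1$. By continuity, this remains true for $g\propto(\varepsilon+x)^\theta$ with $\varepsilon>0$ small, and this density is $\rho$-concave. Choose $\beta$ close enough to $1$ that $T_\beta(A_1)>T_\beta(A_2)$, and choose $t$ strictly between these two values. For $k$ close to $1$, $\Delta$ is negative at $a=\beta A_1$ and positive at $a=\beta A_2$. By Lemma~\ref{lem:F}, it is also positive just above $\vl$.

\textsc{Part} (iv). Take $g(x)\propto e^{x/\varepsilon}$. The variable $\xi=(1-x)/\varepsilon$ is then standard exponential, truncated at $1/\varepsilon$. Fix $u\in(0,1)$ and $\alpha>0$. Set $s=\varepsilon\beta u/(1-\beta)$ and $a=\beta(1-\varepsilon\alpha)$, and let $\varepsilon\to0$. Then $\sigma=\varepsilon\beta(u+o(1))$ and, uniformly in $x$,
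\[
b-\beta x=\varepsilon\beta(\xi-\alpha-u+o(1)),\qquad b-\eta-\kappa x=\varepsilon\beta(k\xi-\alpha-u+o(1)).
\]
Under $N$, creators use AI when $\xi>\alpha$. So $\pi_N/(\varepsilon\beta)\to(1-u)e^{-\alpha}$.

In \eqref{eq:piD}, we have $|I(y,y_0)|\le G(\beta)=o(\varepsilon)$ for all feasible $y$. The term $\kappa I(z,z_0)$ is largest at $z=z_0$. This choice is feasible for small $\varepsilon$, because it corresponds to $y=y_0+\sigma/(1-\kappa)<a$. Therefore
\[
\frac{\Delta}{\varepsilon\beta}\longrightarrow\int_0^\infty(k\xi-\alpha-u)_+e^{-\xi}d\xi-(1-u)e^{-\alpha}=ke^{-(\alpha+u)/k}-(1-u)e^{-\alpha}.
\]
Choose $u$ close enough to $1$ that this limit is positive at $\alpha=1$. Since $k<1$, it is negative at some larger $\alpha$, which corresponds to a lower $v$. Both signs hold for small $\varepsilon$. By Lemma~\ref{lem:F}, $\Delta$ is positive just above $\vl$. As $v$ rises, the signs are therefore $+,-,+$. $\blacksquare$

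\end{document}
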